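# CONTINUOUS-TIME QUADRATIC PROGRAMMING PROBLEMS WITH RANDOM DATA: FEASIBLE APPROXIMATE SOLUTIONS AND DIMENSION-FREE SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave continuous-time quadratic programs with constant nonnegative constraint matrices. The remaining data are random, are revealed over time, and are accessible through a conditional simulator. Under Euclidean bounds on the data and a mean-square Hölder condition of order at most $1/2$, we ask how many simulated scenarios are needed to obtain a feasible policy with expected error at most $\varepsilon$. In the worst case over all dimensions, the logarithm of this number has order $\varepsilon^{-2/3}$, up to logarithmic factors. For a fixed positive modulus of strong concavity the order is $\varepsilon^{-1/3}$. The upper bounds come from a procedure with two time scales. The lower bounds hold for every method, and use examples whose dimension is polynomial in $1/\varepsilon$.

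*2020 Mathematics Subject Classification*: 90C20, 90C15, 90C48, 90C60.

*Key words and phrases*: Continuous-time quadratic programming, Bottleneck problems, Multistage stochastic programming, Sample complexity.

## 1. INTRODUCTION

Let $\xi=(\xi(t))_{t\in[0,1]}$ be a stochastic process in a Euclidean space whose paths, called *scenarios*, are right-continuous with left limits. Let $\mathcal F_t$ be the $\sigma$-field generated by its history up to time $t$. We consider the *stochastic continuous-time quadratic programming problem*

$$\begin{aligned}
\text{(SCQP)}\quad\text{maximize}\quad&\mathbb E\int_0^1\Big\{\tfrac12x(t)^\top D(t)x(t)+f(t)^\top x(t)\Big\}dt\\
\text{subject to}\quad&Bx(t)-\int_0^tKx(s)\,ds\le g(t),\quad x(t)\ge0\quad\text{for }t\in[0,1].
\end{aligned}$$

Here $B$ and $K$ are constant nonnegative $p\times q$ matrices. The symmetric negative semidefinite matrix $D(t)$ and the vectors $f(t)$ and $g(t)\ge0$ are among the coordinates of $\xi(t)$ and have continuous paths. The *policy* $x$ is bounded and progressively measurable, and the constraints hold almost surely. No Markov or independence assumption is made.

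With deterministic data and $D=0$, this is Bellman's bottleneck problem [2], whose duality theory goes back to Tyndall [18] and Levinson [8]. Andreani et al. [1] discretized the deterministic quadratic problem. Wen, Lur and Lu [19] then sought approximate solutions that are exactly feasible and meet a tolerance fixed in advance, and Lur et al. [10] carried this program over to fractional objectives. Random coefficients appear in the work of Stancu-Minasian and Tigan [17], under a minimum-risk criterion. Our question is what a feasible solution with prescribed tolerance costs when decisions must respond to information as it arrives.

A discretization of (SCQP) is a multistage stochastic program. Shapiro and Nemirovski [15, 16] analyzed sample average approximation for such programs, and Lan and Zhou [7] introduced dynamic stochastic approximation. The resulting sample sizes are exponential in the number of stages. For data with the regularity of Brownian motion, the discretization estimate in Section 3 calls for about $\varepsilon^{-2}$ stages, so this route gives a bound exponential in $\varepsilon^{-2}$.

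More recently, Zhang and Jaillet [20] and Cetin, Chen and Goldberg [4] evaluated gradient iterations recursively, only on the histories where they are needed. For their discrete-time models, the cost per decision is independent of the horizon. It is $\exp(O(\varepsilon^{-2}))$ in the general setting of [20], and exponential in a polynomial of $1/\varepsilon$ in [4]. These results analyze particular methods, and do not determine which power of $1/\varepsilon$ is necessary for (SCQP).

We determine that power. Assume the normalizations and the Hölder condition (A1)–(A4) below, with $-D(t)\succeq\mu I$ and $\mu\ge0$. Theorem 2.1 shows that, in the worst case over all dimensions, the logarithm of the necessary number of scenarios is

$$\big(\varepsilon(\mu+\varepsilon)\big)^{-1/3}$$

up to constants and powers of $\log(1/\varepsilon)$. As in the large-scale theory of Nemirovski and Yudin [12], the upper bound is independent of $p$ and $q$, while the examples for the lower bound grow as $\varepsilon\to0$. We do not determine the complexity in a fixed dimension.

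The upper bound exploits the integral in the constraint. We divide time into $n$ blocks and allow a decision to see the end of its own block. This is an information relaxation in the sense of Brown, Smith and Sun [3]. When the foresight is removed by conditional expectation, the errors of different blocks are orthogonal, and their effect on the integral gains a factor $n^{-1/2}$. A weak penalty on foresight therefore suffices. We solve the penalized problem by $k$ iterations, each of which is an $n$-stage stochastic program. The iterations are arranged so that the depth of nested sampling is of order $n+k$ rather than $nk$.

Section 2 gives the assumptions and the main theorem. Section 3 treats the discretization and the restoration of feasibility. In Section 4 we construct an approximate solution from the fixed point of a contraction. Section 5 gives the computational procedure and counts its scenarios. The examples in Section 6 prove the lower bound.

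## 2. BASIC PROPERTIES OF (SCQP) AND THE MAIN RESULT

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $V$ for the supremum in (SCQP). A policy may also use a random seed independent of $\xi$. This does not increase $V$, as one sees by fixing the seed.

Fix $L\ge6$, $0<\alpha\le1/2$ and $0\le\mu\le L$. Let $\mathcal C(L,\alpha,\mu)$ be the class of problems, of all dimensions, that satisfy the following conditions.

- **(A1)** $B$, $K$ and $g(t)$ have nonnegative entries.
- **(A2)** Every column of $B$ is nonzero, and every nonzero entry of $B$ is at least $1$.
- **(A3)** In every scenario and at every time, $|K|\le L$, $|f(t)|\le L$ and $\mu I\preceq-D(t)\preceq LI$. Moreover, $|x|\le L$ whenever $x\ge0$ and $Bx\le g(t)$.
- **(A4)** For $s,t\in[0,1]$,
$$\mathbb E\big[|D(t)-D(s)|^2+|f(t)-f(s)|^2+|g(t)-g(s)|^2\big]\le L^2|t-s|^{2\alpha}.$$

Conditions (A1) and (A2) are those of [19], after scaling the rows. The last part of (A3) holds if $|g(t)|\le L$, because $|x|\le|Bx|$ for $x\ge0$. Thus every problem with the sign conditions of [19] and bounded, mean-square Hölder data belongs, after scaling, to one of these classes.

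A *method* is given $B,K,L,\alpha,\mu,\varepsilon$, but not the law of $\xi$. It has access to a *simulator*. The input of a call is either the empty history or a history up to some time $t$ that the method has already seen. The output is a fresh complete scenario drawn from the corresponding conditional law. Calls may be chosen adaptively and at random, and only calls are counted. We define two complexities.

- $\mathcal N_{\rm pol}(\varepsilon)$ is the least bound on the total number of calls with which some method, while observing the actual scenario unfold, implements a feasible policy of expected objective value at least $V-\varepsilon$ for every problem in the class.
- $\mathcal N_{\rm val}(\varepsilon)$ is the least bound on the number of calls with which some method estimates $V$ within $\varepsilon$, with probability at least $2/3$, for every problem in the class.

**Theorem 2.1.** *There are positive constants $c,C,\varepsilon_0$, depending only on $L$ and $\alpha$, with the following property. Let $0\le\mu\le L$ and $0<\varepsilon<\varepsilon_0$, and put*
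$$\Gamma=\big(\varepsilon(\mu+\varepsilon)\big)^{-1/3}.$$
*Then both complexities $\mathcal N=\mathcal N_{\rm pol}$ and $\mathcal N=\mathcal N_{\rm val}$ of $\mathcal C(L,\alpha,\mu)$ satisfy*
$$\frac{c\,\Gamma}{\log(1/\varepsilon)}\le\log\mathcal N(\varepsilon)\le C\,\Gamma\log^2(1/\varepsilon).$$
*The lower bound already holds for problems with $p,q\le C\Gamma^2$ in which $B$ and $K$ have entries $0$ and $1$, $D=-\mu I$, and $g$ is constant and deterministic.*

For $\mu=0$ we have $\Gamma=\varepsilon^{-2/3}$, and the hard problems are linear. For fixed $\mu>0$, $\Gamma$ has order $\varepsilon^{-1/3}$. Strong concavity therefore halves the power in the exponent, but does not permit a polynomial bound.

From now on, $C$ denotes constants depending only on $L$ and $\alpha$, and $\varepsilon$ is sufficiently small. Note that
$$((L+1)\varepsilon)^{-1/3}\le\Gamma\le\varepsilon^{-2/3}.\tag{1}$$

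For $b\in\mathbb R^p_+$, let $Z(b)=\{x\ge0:Bx\le b\}$. We need a bound of Hoffman's type [6] that does not depend on the dimension.

**Lemma 2.1.** *If $b,b'\ge0$ and $x\in Z(b')$, then $\operatorname{dist}(x,Z(b))\le|b-b'|$.*

*Proof.* Put $r=(Bx-b)^+$, so that $|r|\le|b-b'|$. For each row $i$, let $e^i_j=x_jr_i/(Bx)_i$ if $r_i>0$ and $B_{ij}>0$, and let $e^i_j=0$ otherwise. Then $0\le e^i\le x$, and $x-e^i$ satisfies row $i$. By (A2), $\sum_je^i_j\le r_i$.

Let $e$ be the componentwise maximum of the vectors $e^i$. Since $B\ge0$, we have $x-e\in Z(b)$. Also $|e|^2\le\sum_i|e^i|^2\le|r|^2$. ∎

By Lemma 2.1 and (A3), if $y\ge0$ and $x\in Z(g(t)+Ky)$, then $|x|\le L(1+|y|)$. Gronwall's inequality now gives, for every feasible policy,
$$\Big|\int_0^tx(s)\,ds\Big|\le e^L,\qquad|x(t)|\le R:=Le^L.\tag{2}$$
The same bounds hold for the discrete problems below.

In particular, realized objective values are bounded by $C$. We can run a policy on $C\varepsilon^{-2}$ independent simulated scenarios and average the results. Chebyshev's inequality then gives
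$$\mathcal N_{\rm val}(2\varepsilon)\le C\varepsilon^{-2}\big(1+\mathcal N_{\rm pol}(\varepsilon)\big).\tag{3}$$
By (1) and (3), it suffices to prove the upper bound for policies and the lower bound for values.

## 3. DISCRETIZATION OF (SCQP)

Given $N\in\mathbb N$, let $t_i=(i-1)/N$. The $i$th *cell* is $[t_i,t_{i+1})$, with the last cell closed. Write $D_i,f_i,g_i$ for the data at time $t_i$. For a sequence $x=(x_1,\dots,x_N)$ of random vectors, put
$$\|x\|^2=\frac1N\sum_{i=1}^N\mathbb E|x_i|^2,\qquad(Jx)_i=\frac1N\sum_{r<i}x_r,$$
$$F(x)=\frac1N\sum_{i=1}^N\mathbb E\Big[\tfrac12x_i^\top D_ix_i+f_i^\top x_i\Big].$$
For $x\ge0$ we measure infeasibility by
$$d(x)_i=\operatorname{dist}\big(x_i,Z(g_i+K(Jx)_i)\big).$$
If $x,x'\ge0$ and $|x_i|,|x_i'|\le R$, then Lemma 2.1 and (A3) give
$$\|d(x)-d(x')\|+|F(x)-F(x')|\le C\|x-x'\|.\tag{4}$$

The discretized problem is
$$(\mathrm P_N)\qquad\text{maximize }F(x)\quad\text{subject to }x\ge0,\quad d(x)=0,\quad x_i\text{ is }\mathcal F_{t_i}\text{-measurable}.$$
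Denote its value by $V_N$.

Suppose that $x_i\ge0$, $|x_i|\le R$, and $x_i$ depends only on the history up to $t_i$ and an independent seed. Adapting a term from [19], we define the *natural solution* $\hat x$ of $x$ cell by cell. For $t$ in the $i$th cell,
$$\hat x(t)=\text{the Euclidean projection of }x_i\text{ onto }Z\Big(g(t)+K\int_0^{t_i}\hat x(s)\,ds\Big).\tag{5}$$

**Lemma 3.1.**

(i) *The natural solution is feasible for (SCQP), and its expected objective value is at least $F(x)-C\|d(x)\|-CN^{-\alpha}$.*

(ii) *We have $V\le V_N+CN^{-\alpha}$.*

*Proof.* (i) Feasibility follows from $K\ge0$ and $\hat x\ge0$. Let $e_i$ and $\omega_i$ be the averages of $|\hat x(t)-x_i|$ and $|g(t)-g_i|$ over the $i$th cell. By Lemma 2.1,
$$e_i\le d(x)_i+\omega_i+\frac LN\sum_{r<i}e_r.$$
Hence $\sum_ie_i\le e^L\sum_i(d(x)_i+\omega_i)$. The objective integrand is $C$-Lipschitz on the ball of radius $R$. By (A4), $\mathbb E\omega_i\le LN^{-\alpha}$, and freezing $D$ and $f$ on each cell changes the expected objective by at most $CN^{-\alpha}$. This proves (i).

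If $x$ uses no seed and we replace $g(t)$ by $g_i$ in (5), we obtain a feasible point of $(\mathrm P_N)$. The same argument then gives
$$V_N\ge F(x)-C\|d(x)\|.\tag{6}$$

(ii) Take a feasible policy without a seed. Let $a_i$ be its average over the $i$th cell, and put $x_i=\mathbb E[a_i\mid\mathcal F_{t_i}]$. By (A4) and Jensen's inequality, the expected objective value of the policy is at most $F(x)+CN^{-\alpha}$.

Let $\bar g_i$ be the cell average of $g$. Averaging the constraint gives $Ba_i\le\bar g_i+K(Ja)_i+Ka_i/N$. Since $(Ja)_i$ is $\mathcal F_{t_i}$-measurable,
$$Bx_i-g_i-K(Jx)_i\le\mathbb E[\bar g_i-g_i\mid\mathcal F_{t_i}]+K(J(a-x))_i+Kx_i/N.$$
The vectors $a_r-x_r$ are martingale differences bounded by $2R$, so $\mathbb E|(J(a-x))_i|^2\le4R^2/N$. Lemma 2.1 yields $\|d(x)\|\le CN^{-\alpha}$, and (6) finishes the proof. ∎

## 4. CONSTRUCTING APPROXIMATE SOLUTIONS BY LIMITED FORESIGHT

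Set
$$\nu=\mu+\varepsilon,\qquad n=\lceil\Gamma\rceil,\qquad N=n\lceil\varepsilon^{-1/\alpha}\rceil.$$
By (1), we may assume $2\le n\le1/\varepsilon$. Divide $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_n$ of equal size, and let $\tau_l=t_{lN/n}$ be the last grid point of block $l$.

Let $U_1,\dots,U_n$ be independent seeds, independent of $\xi$. In Section 5, $U_l$ will supply all the randomness used while block $l$ of the actual scenario is processed, including that of the simulator. Define
$$\mathcal G_l=\mathcal F_{\tau_l}\vee\sigma(U_1,\dots,U_l),\qquad\mathcal E_i=\mathcal F_{t_i}\vee\sigma(U_1,\dots,U_{l-1})\quad(i\in I_l),$$
and let $\mathcal G_0$ be trivial. The fields $\mathcal E_i$ increase, and $\mathcal G_{l-1}\subset\mathcal E_i\subset\mathcal G_l$ for $i\in I_l$.

Let $H$ be the Hilbert space of sequences with $\|x\|<\infty$ such that $x_i$ is $\mathcal G_l$-measurable for $i\in I_l$. Its elements may thus anticipate the rest of the current block. The formulas
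$$(\Pi x)_i=\mathbb E[x_i\mid\mathcal E_i],\qquad Q=I-\Pi$$
define complementary orthogonal projections in $H$. The set
$$X=\{x\in H:x\ge0,\ d(x)=0\}$$
is closed and convex and contains the feasible set of $(\mathrm P_N)$. Its elements satisfy $|x_i|\le R$.

**Lemma 4.1.** *If $x\in X$, then $F(\Pi x)\ge F(x)$ and*
$$\|d(\Pi x)\|\le\frac L{\sqrt n}\|Qx\|.$$

*Proof.* The first assertion is Jensen's inequality. Conditioning the $i$th constraint on $\mathcal E_i$ gives
$$B(\Pi x)_i\le g_i+K(J\Pi x)_i+K\,\mathbb E[(JQx)_i\mid\mathcal E_i].$$
By Lemma 2.1, $\mathbb E\,d(\Pi x)_i^2\le L^2\mathbb E|(JQx)_i|^2$. Write
$$(JQx)_i=\sum_{l=1}^nM_l,\qquad M_l=\frac1N\sum_{r\in I_l,\ r<i}(Qx)_r.$$
Each $M_l$ is $\mathcal G_l$-measurable and has conditional mean zero given $\mathcal G_{l-1}$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E|(JQx)_i|^2=\sum_l\mathbb E|M_l|^2\le\frac1{N^2}\cdot\frac Nn\sum_{r=1}^N\mathbb E|(Qx)_r|^2=\frac{\|Qx\|^2}n.\qquad∎$$

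Put $\rho=\nu(n^2-1)$. Let $x^*$ be the unique maximizer on $X$ of the continuous, strongly concave functional
$$\Phi(x)=F(x)-\frac\varepsilon2\|x\|^2-\frac\rho2\|Qx\|^2.$$

**Lemma 4.2.** *For every $A\ge0$,*
$$F(\Pi x^*)-A\|d(\Pi x^*)\|\ge V_N-(R^2+A^2L^2)\varepsilon.$$

*Proof.* Feasible points of $(\mathrm P_N)$ satisfy $Qx=0$. Hence
$$F(x^*)\ge V_N-\frac{\varepsilon R^2}2+\frac\rho2\|Qx^*\|^2.$$
Now apply Lemma 4.1 and the inequality
$$\frac\rho2s^2-\frac{AL}{\sqrt n}s\ge-\frac{A^2L^2}{2\rho n}.$$
The result follows because $\rho n\ge\nu n^3/2\ge1/(2\varepsilon)$. ∎

It remains to compute $\Pi x^*$. We use a damped relative of progressive hedging [13], which is an instance of Peaceman–Rachford splitting [9]. Its contraction factor is the one familiar from [5].

For $z\in H$, let $P(z)$ maximize on $X$ the functional
$$\Psi_z(x)=F(x)+\frac\mu2\|x\|^2-\frac{\nu n}2\|x-z\|^2.$$
The sum of the first two terms is concave by (A3), so $\Psi_z$ is $\nu n$-strongly concave. Define
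$$\theta=\frac{n-1}{n+1},\qquad T=\theta(2\Pi-I)(2P-I).$$

**Lemma 4.3.** *The map $P$ is nonexpansive, and $T$ is a contraction with factor $\theta$. The fixed point $z^*$ of $T$ satisfies $P(z^*)=x^*$ and $|z_i^*|\le2nR$.*

*Proof.* Adding the optimality conditions for $P(z)$ and $P(z')$ gives
$$\|P(z)-P(z')\|^2\le\langle P(z)-P(z'),z-z'\rangle.$$
Hence $P$ and $2P-I$ are nonexpansive. Since $2\Pi-I$ is an isometry, $T$ is a contraction with factor $\theta$.

Set $z^*=(1-1/n)\Pi x^*-(n-1)Qx^*$. Then $|z_i^*|\le2nR$ and
$$n(x^*-z^*)=\Pi x^*+n^2Qx^*.$$
It follows that $\Psi_{z^*}$ and $\Phi$ have the same gradient at $x^*$, so $P(z^*)=x^*$. Finally,
$$2x^*-z^*=(1+1/n)\Pi x^*+(n+1)Qx^*,$$
and $\theta(\Pi-Q)$ maps this vector to $z^*$. ∎

## 5. COMPUTATIONAL PROCEDURE AND ERROR ESTIMATION

We first approximate $P(z)$ by a recursion over the blocks. This is a variant of the dynamic stochastic approximation of Lan and Zhou [7], and we prove the estimate that we need.

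Let $z\in H$ satisfy $|z_i|\le2nR$. Suppose that each block $l$ has a $\mathcal G_l$-measurable *record*, which includes the scenario up to $\tau_l$ and the vectors $z_i$, $i\in I_l$. Assume that

**(R)** the conditional law of record $l+1$ given $\mathcal G_l$ depends only on records $1,\dots,l$, and we can sample from it.

For $y\in\mathbb R^q_+$, let $X_l(y)$ be the polytope of all $u=(u_i)_{i\in I_l}$ such that
$$u_i\in Z\Big(g_i+Ky+\frac1N\sum_{r\in I_l,\ r<i}Ku_r\Big)\qquad(i\in I_l).$$
On these vectors we use the inner product $N^{-1}\sum_{i\in I_l}u_i^\top u_i'$. Put $Su=N^{-1}\sum_{i\in I_l}u_i$ and
$$\varphi_l(u)=\frac1N\sum_{i\in I_l}\Big\{\tfrac12u_i^\top(D_i+\mu I)u_i+f_i^\top u_i-\frac{\nu n}2|u_i-z_i|^2\Big\}.$$

Fix $m\in\mathbb N$. Given records $1,\dots,l$, the routine $\mathrm{Solve}_l(y)$ returns a decision and a slope. It starts from $u^1=0$ and does the following for $a=1,\dots,m$.

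- Put $y^a=y+Su^a$. If $l<n$, draw a fresh record $l+1$ and let $s^a$ be the slope returned by $\mathrm{Solve}_{l+1}(y^a)$. If $l=n$, put $s^a=0$.
- Obtain $u^{a+1}$ from $u^a$ by one projected gradient ascent step on $X_l(y)$ for the function $\varphi_l(u)+(s^a)^\top Su$, with step size $\lambda=1/(n^2\sqrt m)$.

Let $\bar u$ and $\bar s$ be the averages of $u^1,\dots,u^m$ and $s^1,\dots,s^m$. The returned decision is $\bar u$. The returned slope $s$ is the supergradient of least norm, at $y$, of the concave function
$$G(y')=\max_{u\in X_l(y')}\big\{\varphi_l(u)+\bar s^\top(y'+Su)\big\},\qquad y'\ge0.$$
Including its recursive calls, $\mathrm{Solve}_l$ draws $m^{l'-l}$ records of block $l'$ for each $l'>l$.

**Lemma 5.1.** *Construct $x\in X$ block by block, taking on $I_l$ the decision returned by $\mathrm{Solve}_l(y_l)$, where $y_l$ is $1/N$ times the sum of the earlier $x_i$. Suppose that each run uses fresh randomness from $U_l$. Then*
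$$\|x-P(z)\|^2\le\frac{Cn^3}{\varepsilon\sqrt m}.$$

*Proof.* We first show that the slopes exist and are bounded. Every state $y$ that occurs is generated by feasible decisions, so $|y|\le e^L$.

Let $y'\ge0$ with $|y'-y|\le1$, and let $u'\in X_l(y')$. As in (2), $|u_i'|\le C$. Project the vectors $u_i'$ successively onto the sets that define $X_l(y)$. By Lemma 2.1 and Gronwall's inequality, this gives $u\in X_l(y)$ with $|u_i-u_i'|\le Le^L|y'-y|$. The terms in braces in $\varphi_l$ have gradients bounded by $Cn^2$ on the relevant ball. Since a block has $N/n$ indices,
$$G(y')-G(y)\le\Big[|\bar s|+\frac Cn\big(n^2+|\bar s|\big)\Big]|y'-y|.$$
Concavity extends this inequality to all $y'\ge0$. Separating the hypograph of $G$ from the open cone above this bound gives a supergradient whose norm is at most the bracket. Thus
$$n^2+|s|\le(1+C/n)(n^2+|\bar s|).$$
By backward induction over the $n$ blocks, all slopes have norm at most $Cn^2$.

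We now use the standard regret estimate for projected gradient steps [21]. Expand the squared distance from $u^{a+1}$ to a point of $X_l(y)$, use concavity, and sum over $a$. The diameter of $X_l(y)$ is at most $C$ and the gradients have norm at most $Cn^2$, so the average regret is at most $C/(\lambda m)+C\lambda n^4$. Hence, for every outcome,
$$G(y)\le\frac1m\sum_{a=1}^m\big\{\varphi_l(u^a)+(s^a)^\top y^a\big\}+\delta,\qquad\delta=\frac{Cn^2}{\sqrt m}.\tag{7}$$

Define concave value functions by $\overline W_n=0$ and
$$W_l(y)=\sup_{u\in X_l(y)}\big\{\varphi_l(u)+\overline W_l(y+Su)\big\},$$
$$\overline W_{l-1}(y)=\mathbb E[W_l(y)\mid\text{records }1,\dots,l-1].$$
We claim that, for every fixed $y'\ge0$, the output of $\mathrm{Solve}_l(y)$ satisfies
$$W_l(y')\le\mathbb E\big[\varphi_l(\bar u)+\overline W_l(y+S\bar u)+s^\top(y'-y)\big]+(n-l+1)\delta.\tag{8}$$
The expectation is over the randomness of that run.

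Suppose that (8) holds for $l+1$, and apply it to the call $\mathrm{Solve}_{l+1}(y^a)$. The sum of the first two terms in the expectation is at most $W_{l+1}(y^a)$. Averaging over the new record and over $y^a$ gives, for every fixed $y''\ge0$,
$$\overline W_l(y'')\le\mathbb E\big[\overline W_l(y^a)+(s^a)^\top(y''-y^a)\big]+(n-l)\delta.\tag{9}$$
For $l=n$, (9) is trivial, which starts the induction.

Take $u'\in X_l(y')$ and $y''=y'+Su'$. For every outcome,
$$\varphi_l(u')+\bar s^\top y''\le G(y')\le G(y)+s^\top(y'-y).$$
Average (9) over $a$, add $\varphi_l(u')$, and use this inequality and (7). We obtain
$$\varphi_l(u')+\overline W_l(y'')\le\mathbb E\Big[\frac1m\sum_a\big\{\varphi_l(u^a)+\overline W_l(y^a)\big\}+s^\top(y'-y)\Big]+(n-l+1)\delta.$$
Concavity and a supremum over $u'$ prove (8).

By (R), $\mathbb E\overline W_l(Y)=\mathbb EW_{l+1}(Y)$ for every bounded $\mathcal G_l$-measurable $Y\ge0$. Telescoping the definition of $W_l$ shows that $\Psi_z\le\overline W_0(0)$ on $X$. Telescoping (8) with $y'=y=y_l$ shows that $\Psi_z(x)\ge\overline W_0(0)-n^2\delta$. Strong concavity now gives
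$$\frac{\nu n}2\|x-P(z)\|^2\le n^2\delta.$$
Since $\nu\ge\varepsilon$, the lemma follows. ∎

We next carry out the iteration $z^{j+1}\approx Tz^j$. A *record of order $j$* for block $l$ consists of the scenario up to $\tau_l$ and the values on $I_l$ of
$$z^0,\ x^0,\ \dots,\ z^{j-1},\ x^{j-1},\ z^j.$$
It contains the records of all lower orders.

The routine $\mathrm{Rec}_j(l)$ produces this record. Its input consists of the records of order $j$ for the earlier blocks and a continuation of their scenario up to $\tau_l$. The routine $\mathrm{Rec}_0(l)$ sets $z^0=0$. The routine $\mathrm{Rec}_{j+1}(l)$ is as follows, with fresh randomness in every operation.

- **Step 1.** Run $\mathrm{Rec}_j(l)$. Then obtain $x^j$ on $I_l$ by running $\mathrm{Solve}_l$ for $z=z^j$, at the state generated by the earlier values of $x^j$. Whenever Solve needs a record of a later block $l'$, call the simulator at time $\tau_{l'-1}$ of the current history and run $\mathrm{Rec}_j(l')$. Put $w^j=2x^j-z^j$ on $I_l$.
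- **Step 2.** For each $i\in I_l$, do the following $m$ times. Call the simulator on the history up to $t_i$, and repeat Step 1 on the new continuation, keeping the records of the earlier blocks. Let $\bar x_i^j$ and $\bar w_i^j$ be the averages of the $m$ resulting copies of $x_i^j$ and $w_i^j$.
- **Step 3.** Using $w^j$ from Step 1, let $z_i^{j+1}$ be the projection of $\theta(2\bar w_i^j-w_i^j)$ onto the ball of radius $2nR$ about the origin.

Choose
$$k=\lceil n\log(1/\varepsilon)\rceil,\qquad m=\lceil\varepsilon^{-16}\rceil.$$
Along the actual scenario, run $\mathrm{Rec}_{k+1}(l)$ for $l=1,\dots,n$, and implement the natural solution (5) of $\bar x^k$.

This policy does not anticipate. Step 2 for the index $i$ uses only the earlier records and the history up to $t_i$, so it can be performed at time $t_i$. Steps 1 and 3 for the actual scenario are postponed until $\tau_l$. No attempt has been made to optimize $m$.

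**Theorem 5.1.** *For every problem in $\mathcal C(L,\alpha,\mu)$, this procedure implements a feasible policy with expected objective value at least $V-C\varepsilon$. It makes at most $\exp(C\Gamma\log^2(1/\varepsilon))$ calls.*

*Proof.* Along the actual scenario, each record of order $j$ is computed from the earlier records of that order, the continuation of $\xi$, and fresh randomness. These records therefore satisfy (R), and Lemma 5.1 applies to $x^j$ and $z^j$.

The field $\mathcal E_i$ determines the earlier records and the history up to $t_i$. Conditionally on it, the $m$ copies in Step 2 are independent and have the same law as $(x_i^j,w_i^j)$. Hence
$$\|\bar x^j-\Pi x^j\|\le R/\sqrt m,\qquad\|\bar w^j-\Pi w^j\|\le Cn/\sqrt m.$$
Since $n\le1/\varepsilon$, these two errors and $\|x^j-P(z^j)\|$ are all at most $C\varepsilon^2$.

The ball in Step 3 contains $z_i^*$, so projection onto it does not increase the distance to $z_i^*$. Lemma 4.3 gives
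$$\|z^{j+1}-z^*\|\le\theta\|z^j-z^*\|+C\varepsilon^2.$$
We have $\theta^k\le e^{-2k/n}\le\varepsilon^2$ and $(1-\theta)^{-1}\le n$. Therefore
$$\|\bar x^k-\Pi x^*\|\le\|z^k-z^*\|+C\varepsilon^2\le Cn\varepsilon^2\le C\varepsilon.$$
The vectors $\bar x_i^k$ are nonnegative and bounded by $R$, and $N^{-\alpha}\le\varepsilon$. Lemma 3.1, inequality (4) and Lemma 4.2 now give feasibility and the error bound.

To count the calls, let $c_j(l)$ be one plus the number of calls made by $\mathrm{Rec}_j(l)$. Then $c_0(l)=1$. One execution of Step 1, together with one additional call, costs at most $\sum_{l'\ge l}m^{l'-l}c_j(l')$. Step 1 is executed $1+mN/n$ times, so
$$c_{j+1}(l)\le\Big(1+\frac{mN}n\Big)\sum_{l'=l}^nm^{l'-l}c_j(l').$$
Induction on $j$ gives
$$c_j(l)\le(2Nm)^j\,m^{n-l}.$$
The factor $m^{n-l}$ occurs only once because no recursive call returns to an earlier block. The total number of calls is at most $n(2Nm)^{k+1}m^n$, whose logarithm is at most $Cn\log^2(1/\varepsilon)$. ∎

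Replacing $\varepsilon$ by $\varepsilon/C$ changes $\Gamma$ by a bounded factor. This proves the upper bound in Theorem 2.1.

## 6. EXAMPLES AND THE LOWER BOUND

We construct two families of problems whose values differ by more than $2\varepsilon$, but which cannot be distinguished with few scenarios. A label is hidden at the root of a tree by repeated secret sharing [14]. Related constructions on trees appear in Mossel and Peres [11]. We use Hadamard codes to make the value of (SCQP) depend on this label while respecting (A1)–(A4). The notation of Sections 3–5 is no longer in force.

Let $\ell=\lceil\log_2\Gamma\rceil$, and let $n$ be the largest multiple of $\ell$ with $n\le\Gamma/36$. Then $2^\ell\ge8n$. We work in $\mathbb F_2^\ell$, with the usual product $a\cdot w\in\mathbb F_2$.

Define random *signals* $h_1,\dots,h_n\in\mathbb F_2^\ell$ in consecutive groups of $\ell$. Given the preceding signals, $h_k$ is uniform outside the span of the earlier signals in its own group. Thus every group is a basis.

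If that span is $E$, then $|E|\le2^{\ell-1}$, and
$$\mathbb E\big[(-1)^{a\cdot h_k}\mid h_1,\dots,h_{k-1}\big]=\frac{2^\ell\mathbf 1_{\{a=0\}}-|E|\,\mathbf 1_{\{a\in E^\perp\}}}{2^\ell-|E|}.$$
Since $|E|\,|E^\perp|=2^\ell$, it follows that
$$\sum_a\Big|\mathbb E\big[(-1)^{a\cdot h_k}\mid h_1,\dots,h_{k-1}\big]\Big|\le4.\tag{10}$$

The possible signal histories form a tree. Assign a label $w_0\in\mathbb F_2^\ell$ to the root and a bit to every internal node. Along a path, let $r_k$ be the bit at $(h_1,\dots,h_{k-1})$, and define the labels
$$w_k=w_{k-1}+r_kh_k.\tag{11}$$

**Lemma 6.1.** *Suppose that the bits are independent and uniform. For any fixed set of fewer than $2^{n/\ell}$ leaves, the joint law of their labels does not depend on $w_0$.*

*Proof.* We use induction on the number $d=n/\ell$ of groups. For $d=0$ the set is empty.

For $d\ge1$, condition on the bits at depths less than $\ell$. The subtrees rooted at depth $\ell$ are then independent, and at most one of them contains $2^{d-1}$ or more of the chosen leaves. By induction, the law of the chosen labels in each other subtree does not depend on the conditioning or on $w_0$.

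In the exceptional subtree, if there is one, the law depends only on its root label $w_0+\sum_{k\le\ell}r_kh_k$. This label is uniform for every $w_0$, because $h_1,\dots,h_\ell$ is a basis. ∎

**Example 6.1.** Fix $w_0$ and all the bits. Put
$$\tau=\frac1{3n},\qquad\eta=216\,\varepsilon n^{3/2},\qquad\gamma=\eta\,2^{-\ell/2},\qquad\kappa=(n2^\ell)^{-1/2}.$$
Since $216^2=36^3$, we have
$$\eta^2\le\varepsilon^2\Gamma^3=\frac\varepsilon{\mu+\varepsilon},\qquad\frac{\kappa\gamma\tau2^\ell}3=24\varepsilon.\tag{12}$$

At time $0$ we observe a starting time $\sigma$, which is uniform on $[0,1/3]$ and independent of the signals. The $k$th *window* is $[\sigma+(k-1)\tau,\sigma+k\tau)$. The signal $h_k$ is revealed at time $\sigma+k\tau$. The final label $w_n$ is revealed at time $\sigma+1/3$. The *production period* is $[\sigma+1/3,\sigma+2/3)$. Nothing else is observed, apart from the data, which are determined by these observations.

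For $a\in\mathbb F_2^\ell$ and $e,\beta\in\mathbb F_2$, the vector $x(t)$ has *investment* coordinates $u_k(a,e,\beta)$, $1\le k\le n$, and *production* coordinates $v_k(a,e,\beta)$, $0\le k\le n$. Write $U=\sum_ku_k$, and suppress the time variable. The constraints are
$$U(a,e,0)+U(a,e,1)\le\gamma,\tag{13}$$
$$\sum_a\big\{U(a,0,1+a\cdot w)+U(a,1,r+a\cdot w)\big\}\le\gamma2^\ell\qquad(w\in\mathbb F_2^\ell,\ r\in\mathbb F_2),\tag{14}$$
and, for $1\le k\le n$,
$$v_k(a,e,\beta)\le\int_0^tu_k(a,e,\beta)\,ds,\tag{15}$$
$$v_{k-1}(a,0,\beta)+v_{k-1}(a,1,\beta)\le\int_0^tu_k(a,0,\beta)\,ds.\tag{16}$$

Take $D=-\mu I$ and put $h_0=0$. The vector $f(t)$ is defined as follows.

- Each coordinate of $u_k$ has coefficient $0$ in the $k$th window and $-\kappa$ outside it.
- Call $v_k(a,e,\beta)$ *rewarded* if $e=a\cdot h_k$, with the further requirement $\beta=0$ when $k=0$, and $\beta=a\cdot w_n$ when $k=n$. A rewarded coordinate has coefficient $\kappa$ in the production period. All other production coefficients are $0$.

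This $f$ is adapted. It has jumps, which we remove in the proof of Theorem 6.1.

**Lemma 6.2.** *Example 6.1 satisfies (A1)–(A4), with $p,q\le C\Gamma^2$.*

*Proof.* Both matrices have entries $0$ and $1$, and every variable occurs on the left of a constraint. There are $O(n2^\ell)$ rows and columns. Each row of $K$ has at most one nonzero entry and each column has at most two, so $|K|\le\sqrt2$.

If $x\ge0$ and $Bx\le g$, then all production coordinates vanish, and (13) gives $|x|^2\le2^{\ell+1}\gamma^2\le2$.

Each $u_k$ has $4\cdot2^\ell$ coordinates, and there are $2n2^\ell$ rewarded coordinates. Hence $|f(t)|^2\le n(4/n)+2=6$. For any one window, or for the production period, the probability that it contains exactly one of $s$ and $t$ is at most $6|t-s|$. Therefore
$$\mathbb E|f(t)-f(s)|^2\le36|t-s|.\tag{17}$$
This implies (A4), because $L\ge6$ and $\alpha\le1/2$. ∎

**Lemma 6.3.** *For every assignment of the bits, the value of Example 6.1 satisfies:*

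(i) *$V\ge24\varepsilon(n+1)-\varepsilon/2$ if $w_0=0$;*

(ii) *$V\le24\varepsilon(n+1)-6\varepsilon$ if $w_0\ne0$.*

*Proof.* (i) In the $k$th window, set
$$u_k(a,e,a\cdot w_{k-1}+er_k)=\gamma\quad\text{for all }a,e.$$
In the production period, set
$$v_k(a,a\cdot h_k,a\cdot w_k)=\gamma\tau\quad\text{for all }k,a.$$
All other values are zero. The bits are fixed, so $w_{k-1}$ and $r_k$ are functions of the signals already revealed. The policy is therefore adapted.

Constraint (13) is clear. In (14), if $w\ne w_{k-1}$, each of the two terms equals $\gamma$ for exactly half of the vectors $a$. If $w=w_{k-1}$, the first term vanishes. Thus (14) holds. Constraints (15) and (16) follow from (11).

Since $w_0=0$, every production coordinate used is rewarded. By (12), the linear part of the objective is $24\varepsilon(n+1)$. The quadratic cost is
$$\frac{\mu\eta^2}6\big(2+(n+1)\tau^2\big)\le\frac{\mu\eta^2}2\le\frac\varepsilon2.$$

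(ii) Take a feasible policy without a seed, and discard the nonpositive quadratic term. Let $Y_k$ be the integral of $u_k$ over the $k$th window, divided by $\gamma\tau$. Its coordinates lie in $[0,1]$, and it is a function of $\sigma,h_1,\dots,h_{k-1}$.

We bound each rewarded coordinate $v_k(a,e,\beta)$ by one capacity constraint. If $k\ge1$ and $\beta=a\cdot w_k$, we use (15). Otherwise $k<n$, and we use (16) with index $k+1$.

Each investment coordinate occurs in at most two of these bounds. A unit invested outside its window thus contributes at most $2\kappa/3$ to the resulting bound and costs $\kappa$. These contributions may be dropped.

Exactly half of the vectors $a$ satisfy $a\cdot w_0=0$. The rewarded coordinates with $k=0$ and such an $a$ therefore contribute at most $12\varepsilon$. Collecting the other terms, we find that the realized objective is at most
$$24\varepsilon\Big(\frac12+\sum_{k=1}^nA_k\Big),\tag{18}$$
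where
$$A_k=2^{-\ell}\sum_a\big\{Y_k(a,a\cdot h_k,a\cdot w_k)+Y_k(a,0,1+a\cdot w_{k-1})\big\}.$$

Condition on $\sigma,h_1,\dots,h_{k-1}$. This fixes the numbers
$$T_e(a)=Y_k(a,e,a\cdot w_{k-1}+er_k),\qquad S(a)=Y_k(a,0,1+a\cdot w_{k-1}).$$
Constraint (13), and constraint (14) with $(w,r)=(w_{k-1},r_k)$, give
$$T_0(a)+S(a)\le1,\qquad2^{-\ell}\sum_a\big(T_1(a)+S(a)\big)\le1.$$
By (11), the term in braces in $A_k$ equals
$$\frac{T_0(a)+S(a)}2+\frac{T_1(a)+S(a)}2+(-1)^{a\cdot h_k}\,\frac{T_0(a)-T_1(a)}2.$$
Hence (10) yields
$$\mathbb EA_k\le1+2^{1-\ell}\le1+\frac1{4n}.$$
The expectation of (18) is therefore at most $24\varepsilon(n+3/4)$, which proves (ii). ∎

**Theorem 6.1.** *Every method that estimates $V$ within $\varepsilon$, with probability at least $2/3$, for all problems in $\mathcal C(L,\alpha,\mu)$ makes at least $2^{n/\ell}$ calls in the worst case.*

*Proof.* In Example 6.1, replace $f$ by
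$$f_\delta(t)=\frac1\delta\int_0^\delta f\big((t-s)^+\big)\,ds.$$
This process is adapted and has continuous paths. By Jensen's inequality it retains the bound $|f_\delta|^2\le6$ and the estimate (17), and $\mathbb E|f_\delta(t)-f(t)|^2\le36\delta$. By (2), the value changes by at most $6R\sqrt\delta$. Choose $\delta$ so that this is at most $\varepsilon$.

The resulting problems belong to $\mathcal C(L,\alpha,\mu)$ and share the same $B$, $K$, $D$ and $g$. By Lemma 6.3, every value with $w_0=0$ exceeds every value with $w_0\ne0$ by more than $3\varepsilon$. An estimate within $\varepsilon$ therefore decides whether $w_0=0$.

Now choose the problem at random. Let $w_0$ be $0$ or a fixed nonzero vector, with equal probabilities, and let the bits be independent and uniform. The law of $\sigma$ and the signals is the same in all these problems. A simulator call can therefore be answered by drawing whichever of these variables are not yet fixed and looking up the label of one leaf.

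Suppose that the method makes fewer than $2^{n/\ell}$ calls. Fix its seed and the randomness used for these draws. Any possible transcript then specifies fewer than $2^{n/\ell}$ leaves and their labels, and it occurs exactly when those leaves have those labels. By Lemma 6.1, its probability does not depend on $w_0$.

The method thus decides whether $w_0=0$ correctly with average probability $1/2$. It cannot succeed with probability $2/3$ on every problem. ∎

By (1), $n/\ell\ge c\,\Gamma/\log(1/\varepsilon)$ for small $\varepsilon$. The reduction behind (3) applies to any subclass, and in particular to these examples. Theorems 5.1 and 6.1 therefore complete the proof of Theorem 2.1.
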